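\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\Mn}{M$^{\natural}$}
\newcommand{\EXC}[1]{\textup{(M$^{\natural}$-EXC[$#1$])}}
\newcommand{\EXCm}[1]{\textup{(M$^{\natural}$-EXC$_{\rm m}$[$#1$])}}
\newcommand{\EXCms}[1]{\textup{(M$^{\natural}$-EXC$_{\rm ms}$[$#1$])}}

\title{Stability of the Multiple Exchange Property for\\
M$^{\natural}$-concave Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\Mn-concave set functions are characterized by an exchange inequality for
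single elements, and also by a multiple exchange inequality, with or without
a cardinality condition. This paper examines these equivalences when the
inequalities hold only up to an additive error. If the single-element
inequality holds with error $\eps$, then any subset $I$ can be exchanged for
a subset $J$ with $|J|\le|I|$ with error at most $13|I|\eps$, whatever the
size of the ground set. The order $|I|\eps$ is optimal, and the constant
cannot be less than $3/2$. The converse depends on the cardinality
condition: without it, the multiple exchange inequality can hold with error
$1$ on an $n$-element set while the single-element inequality fails by
$n-2$. Multiple exchange inequalities for homogeneous strongly Rayleigh
distributions and log-concave polynomials follow.
\end{abstract}

\section{Introduction}
\label{SCintro}

A set function $f$ is \Mn-concave \cite{Mdca,MS99} if, given two subsets $X$
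and $Y$, any element of $X\setminus Y$ can be passed from $X$ to $Y$, in
return for at most one element, without decreasing $f(X)+f(Y)$. This class
contains the valuated matroids \cite{DW92}, and corresponds in economics to
the gross substitutes condition \cite{KC82}. Murota \cite{Mmult} proved that
a whole subset $I\subseteq X\setminus Y$ can then be passed in return for
some $J\subseteq Y\setminus X$, which is the strong no complementarities
condition of \cite{GS99}. In \cite{Mstrong} he showed that $|J|\le|I|$ may be
required in addition. The three properties are equivalent. See \cite{Msurvey}
for a survey and \cite{OS25} for recent extensions of the multiple exchange
property of matroids.

Many natural set functions have the exchange property only approximately.
Anari, Liu, Oveis Gharan, Vinzant, and Vuong \cite{ALOVV} introduced such a
property for single elements, established it for the coefficients of
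homogeneous multiaffine stable and log-concave polynomials, and applied it to
sampling and local search; see also \cite{AV21}. For other notions of
approximation, Roughgarden, Talgam-Cohen, and Vondr\'ak \cite{RTV} found that
several consequences of gross substitutability are not robust. It is thus
natural to ask whether an error $\eps$ in single exchanges leads to an error
in multiple exchanges that is bounded in terms of $\eps$ and $|I|$ alone.
This question does not seem to have been considered. It cannot be settled by
passing to a nearby \Mn-concave function, and a lemma used in both proofs in
\cite{Mstrong} has no approximate version of this kind
(Remark~\ref{RMunstable}).

This paper answers the question affirmatively. The worst-case error has order
$|I|\eps$, even under the condition $|J|\le|I|$, although the bound $|I|\eps$
itself is false. It also turns out that the two multiple exchange properties
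behave differently in the presence of errors. The one with the cardinality
condition stays equivalent to the single-element property up to an absolute
constant, and the other does not. Section~\ref{SCresult} states the results,
Section~\ref{SCproof} proves the upper bound, and Section~\ref{SCexamples}
gives the constructions for the lower bounds.

\section{Results}
\label{SCresult}

We consider functions $f:2^N\to\RR\cup\{-\infty\}$ on a set $N$ of $n$
elements for which $\dom f=\{X\mid f(X)>-\infty\}$ is nonempty. We call $f$
\emph{equi-cardinal} if all members of $\dom f$ have the same size. Addition
and deletion of an element are written $X+j$ and $X-i$, the symmetric
difference is $X\sd Y$, and the maximum over an empty set is $-\infty$.

For $\eps\ge0$, the exchange property with error $\eps$ reads as follows.
\begin{quote}
\EXC{\eps}\ All $X,Y\subseteq N$ and $i\in X\setminus Y$ satisfy
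\begin{align}
f(X)+f(Y)\le\eps+\max\Big[&f(X-i)+f(Y+i),\notag\\
&\max_{j\in Y\setminus X}\{f(X-i+j)+f(Y+i-j)\}\Big].
\label{exc}
\end{align}
\end{quote}
The case $\eps=0$ defines \Mn-concavity. We refer to the first alternative in
(\ref{exc}) as a \emph{move} and to the second as a \emph{swap}. If $f$ is
equi-cardinal and $X,Y\in\dom f$, only a swap can have a finite value. Adding
an affine function to $f$ does not affect (\ref{exc}).

For $X,Y\in\dom f$, $I\subseteq X\setminus Y$, and $J\subseteq Y\setminus X$,
the \emph{loss} in exchanging $I$ for $J$ is
\[
\Delta(X,Y;I,J)=f(X)+f(Y)-f((X\setminus I)\cup J)-f((Y\setminus J)\cup I),
\]
which may be $+\infty$. In the multiple exchange properties we allow an error
$\eps$ for each element of $I$.
\begin{quote}
\EXCm{\eps}\ For all $X,Y\in\dom f$ and $I\subseteq X\setminus Y$, some
$J\subseteq Y\setminus X$ satisfies $\Delta(X,Y;I,J)\le|I|\eps$.

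\medskip
\EXCms{\eps}\ The same holds with the further requirement $|J|\le|I|$.
\end{quote}
The following is known for $\eps=0$.

\begin{theorem}[\cite{Mmult,Mstrong}]\label{THexact}
The properties \EXC{0}, \EXCm{0}, and \EXCms{0} are equivalent.
\end{theorem}

In applications the error in (\ref{exc}) grows with the distance between $X$
and $Y$. For a function $f$ satisfying \EXC{\eps} for some $\eps$, let
$\eps_f(d)$ be the least nonnegative error with which (\ref{exc}) holds for
all $X,Y$ with $|X\sd Y|\le d$ and all $i\in X\setminus Y$. Our main theorem
separates the contributions of distant and nearby pairs.

\begin{theorem}\label{THmain}
Let $f$ satisfy \EXC{\eps} for some $\eps\ge0$. For any $X,Y\in\dom f$ and
$I\subseteq X\setminus Y$, there exists $J\subseteq Y\setminus X$ with
$|J|\le|I|$ and
\begin{equation}\label{main}
\Delta(X,Y;I,J)\le|I|\,\big(\eps_f(|X\sd Y|)+12\,\eps_f(2|I|)\big).
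\end{equation}
If $f$ is equi-cardinal, the constant $12$ can be replaced by $5$.
\end{theorem}
\begin{proof}
See Section~\ref{SCproof}.
\end{proof}

Since $\eps_f(d)\le\eps$, and since \EXC{\eps} is the case $|I|=1$ of
\EXCms{\eps}, these two properties are equivalent up to a factor independent
of $n$.

\begin{corollary}\label{COequiv}
\EXCms{\eps} implies \EXC{\eps}. Conversely, \EXC{\eps} implies
\EXCms{13\eps}, and it implies \EXCms{6\eps} for equi-cardinal functions.
\end{corollary}

The next theorem limits the possible improvements.

\begin{theorem}\label{THlower}
Let $k\ge1$. In each of the following cases there exist an equi-cardinal
function $f$ satisfying \EXC{1}, sets $X,Y\in\dom f$, and
$I\subseteq X\setminus Y$ with $|I|=k$ having the stated property.

\noindent{\rm(1)} For a given integer $m\ge k$, we have $\eps_f(2k)\le2k/m$
and $\Delta(X,Y;I,J)\ge k$ for all $J\subseteq Y\setminus X$.

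\noindent{\rm(2)} $\Delta(X,Y;I,J)\ge\lfloor3k/2\rfloor$ for all
$J\subseteq Y\setminus X$.
\end{theorem}
\begin{proof}
See Sections~\ref{SClower1} and \ref{SClower2}.
\end{proof}

By (1) with $m\to\infty$, the coefficient $1$ of $\eps_f(|X\sd Y|)$ in
(\ref{main}) is optimal, whatever constant is put in place of $12$. By (2),
the second term cannot be omitted. The best constant in
Corollary~\ref{COequiv} lies between $3/2$ and $13$ (or $6$); we do not
determine it.

Without the cardinality condition there is no equivalence of this kind.

\begin{theorem}\label{THnocard}
For every $n\ge3$ there is a function $f:2^N\to\RR$ with $|N|=n$ that violates
\EXC{\eps} for all $\eps<n-2$, although for all $X,Y\subseteq N$ and
$I\subseteq X\setminus Y$ some $J\subseteq Y\setminus X$ satisfies
$\Delta(X,Y;I,J)\le1$. In particular, $f$ satisfies \EXCm{1}.
\end{theorem}
\begin{proof}
See Section~\ref{SCnocard}.
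\end{proof}

For an application, let $\mu$ be a nonzero nonnegative function on $2^N$
supported on the $r$-element sets, with generating polynomial
$\sum_Z\mu(Z)\prod_{i\in Z}z_i$. It is \emph{strongly Rayleigh} if this
polynomial is stable, i.e., has no zero with all $z_i$ in the open upper
half-plane \cite{BBL09}.

\begin{corollary}\label{COrayleigh}
Let $X,Y$ be $r$-element sets with $|X\setminus Y|=d$, and let
$I\subseteq X\setminus Y$ with $|I|=k\ge1$. If $\mu$ is strongly Rayleigh,
there exists $J\subseteq Y\setminus X$ with $|J|=k$ and
\begin{equation}\label{rayleigh}
\mu(X)\,\mu(Y)\le k^{10k}d^{2k}\,
\mu((X\setminus I)\cup J)\,\mu((Y\setminus J)\cup I).
\end{equation}
If the generating polynomial is only assumed to be log-concave on the positive
orthant, the same holds with the factor $2^{Ckr}$, where $C$ is an absolute
constant.
\end{corollary}
\begin{proof}
We may assume $\mu(X)\mu(Y)>0$. By \cite[Lemmas 23 and 26]{ALOVV},
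$f=\log\mu$ satisfies \EXC{\eps} with $\eps=O(r)$ in the log-concave case and
with $\eps=2\log r$ in the strongly Rayleigh case. Stability is preserved when
we differentiate with respect to the variables common to two sets of the
support and set the variables outside their union to zero. In the strongly
Rayleigh case we therefore have $\eps_f(2t)\le2\log t$ for all $t\ge1$. Now
apply Theorem~\ref{THmain} to the equi-cardinal function $f$.
\end{proof}

\begin{remark}
For fixed $k$, the order $d^{2k}$ in (\ref{rayleigh}) is optimal. Let $X$
index the columns of the identity matrix of order $d$, and $Y$ those of the
unitary Fourier matrix $U$. Let $\mu(Z)$ be the squared modulus of the
determinant of the columns in $Z$, for $|Z|=d$. Then $\mu$ is strongly
Rayleigh \cite{BBL09}, and $\mu(X)=\mu(Y)=1$. By Jacobi's identity, both
values of $\mu$ on the right of (\ref{rayleigh}) equal $|\det U[I,J]|^2$,
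which is at most $(k/d)^k$ by Hadamard's inequality. Hence a factor of at
least $(d/k)^{2k}$ is needed. (For such determinantal $\mu$, the
Grassmann--Pl\"ucker identity gives the factor $\binom dk^2$ directly.)
\end{remark}

\begin{remark}\label{RMunstable}
For an \Mn-concave function and $|X|\le|Y|$, a swap always suffices in
(\ref{exc}) with $\eps=0$ \cite{MS99}. This is Lemma~1 of \cite{Mstrong}, on
which both proofs there rely. It is not stable. Let $N$ be the disjoint union
of $\{i\}$, $A$, and $Y$, with $|A|=q$ and $|Y|=q+1$. Put $f(Z)=0$ if
$|Z-i|=q$, $f(Z)=|Z\cap Y|$ if $|Z-i|=q+1$, and $f(Z)=-\infty$ otherwise.

This function satisfies \EXC{1}. Indeed, $i$ can be moved without loss, a swap
of two other elements loses at most $1$, and if an element other than $i$ has
no such swap, then moving it merely interchanges the two function values. For
$X=A+i$, however, we have $|X|=|Y|$ and every swap of $i$ loses $q$. It also
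follows that $f$ is at uniform distance at least $q/4$ from every \Mn-concave
function with the same effective domain.
\end{remark}

\section{The proof of Theorem~\ref{THmain}}
\label{SCproof}

We follow the plan of \cite{Mmult,Mstrong}: the best exchange maximizes a sum
of two functions, and the dual of this problem is bounded from below. The
Fenchel-type duality theorem used there is not available for our functions,
and we replace it by the following estimate of the duality gap. What matters
is that the estimate does not depend on $|E|$. We write
$p(Z)=\sum_{j\in Z}p_j$.

\begin{theorem}\label{THgap}
Let $E$ be a finite set, $k\ge1$, and $\delta\ge0$. Suppose that
$h_1,h_2:2^E\to\RR\cup\{-\infty\}$ satisfy {\rm(\ref{exc})} with error
$\delta$ for all pairs of sets whose symmetric difference has at most $2k$
elements, and that $\dom h_1\cap\dom h_2$ contains a $k$-element set. Put
\begin{equation}\label{gdef}
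g_i(p)=\max_{|Z|=k}\{h_i(Z)-p(Z)\}\qquad(p\in\RR^E,\ i=1,2).
\end{equation}
Then there exists $p\in\RR^E$ such that
\[
g_1(p)+g_2(-p)\le\max_{|Z|=k}\{h_1(Z)+h_2(Z)\}+12k\delta .
\]
If $h_1$ and $h_2$ are equi-cardinal, $12$ can be replaced by $5$.
\end{theorem}

Section~\ref{SCreduce} derives Theorem~\ref{THmain} from Theorem~\ref{THgap}.
Section~\ref{SCbounds} compares simultaneous swaps with single swaps,
Section~\ref{SCcycle} gives the key lemma on cycles in weighted graphs, and
Section~\ref{SCgap} combines them to prove Theorem~\ref{THgap}.

\subsection{Reduction to the duality gap}
\label{SCreduce}

Let $f,X,Y,I$ be as in Theorem~\ref{THmain}. We may assume $k=|I|\ge1$. Put
\[
\bar\eps=\eps_f(|X\sd Y|),\qquad \delta=\eps_f(2k),\qquad Y_0=Y\setminus X.
\]
Let $S=\emptyset$ if $f$ is equi-cardinal, and otherwise let $S$ be a set of
$k$ new elements. On the subsets of $E=Y_0\cup S$ define
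\[
h_1(Z)=f((X\setminus I)\cup(Z\cap Y_0)),\qquad
h_2(Z)=f((Y\setminus Z)\cup I).
\]

These functions satisfy the assumptions of Theorem~\ref{THgap}. An element of
$S$ can be moved without loss. For an element of $Y_0$, the inequality
(\ref{exc}) for $h_1$ or $h_2$ follows from that for $f$, applied to a pair
whose symmetric difference is no larger (for $h_2$ the two sets are taken in
the opposite order). Next, the function equal to $0$ on $\dom f$ and to
$-\infty$ elsewhere is \Mn-concave. Theorem~\ref{THexact} for this function
gives a set $J\subseteq Y_0$ in $\dom h_1\cap\dom h_2$ with $|J|\le k$. If $f$
is equi-cardinal, then so are $h_1$ and $h_2$, and $|J|=k$. Otherwise $J$ can
be extended to size $k$ by elements of $S$.

\begin{lemma}\label{LMdual}
For any $p\in\RR^E$ we have $g_1(p)+g_2(-p)\ge f(X)+f(Y)-k\bar\eps$.
\end{lemma}
\begin{proof}
Write $I=\{i_1,\dots,i_k\}$ and $I_t=\{i_1,\dots,i_t\}$. For $0\le t\le k$ and
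$Z\subseteq E$ put
\begin{align*}
X_t(Z)&=(X\setminus I)\cup I_t\cup(Z\cap Y_0),&
F_t&=\max_{|Z|=k-t}\{f(X_t(Z))-p(Z)\},\\
Y_t(Z)&=(Y\setminus Z)\cup I_t,&
G_t&=\max_{|Z|=t}\{f(Y_t(Z))+p(Z)\}.
\end{align*}
Then $F_k=f(X)$, $G_0=f(Y)$, $F_0=g_1(p)$, and $G_k=g_2(-p)$.

All these values are finite. Suppose that $t\ge1$, $|Z|=k-t$, and
$X_t(Z)\in\dom f$. Then (\ref{exc}) for $(X_t(Z),Y,i_t)$ gives
$j\in E\setminus Z$ with $X_{t-1}(Z+j)\in\dom f$, where we take any
$j\in S\setminus Z$ in the case of a move. Thus $F_{t-1}$ is finite if $F_t$
is. In the same way, (\ref{exc}) for $(X,Y_{t-1}(Z),i_t)$ shows that $G_t$ is
finite if $G_{t-1}$ is.

Let $Z$ and $Z'$ attain $F_t$ and $G_{t-1}$, respectively, and put $U=X_t(Z)$
and $V=Y_{t-1}(Z')$. We have
\[
i_t\in U\setminus V,\qquad V\setminus U=Y_0\setminus(Z\cup Z'),\qquad
U\sd V\subseteq X\sd Y.
\]
Hence (\ref{exc}) for $(U,V,i_t)$ gives $j\in E\setminus(Z\cup Z')$ with
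\[
f(U)+f(V)\le f(X_{t-1}(Z+j))+f(Y_t(Z'+j))+\bar\eps.
\]
In the case of a move we take $j\in S\setminus(Z\cup Z')$, which is possible
because $|Z|+|Z'|=k-1$. The two terms $p_j$ cancel, and so
$F_t+G_{t-1}\le F_{t-1}+G_t+\bar\eps$. Summing over $t=1,\dots,k$ proves the
lemma.
\end{proof}

By Lemma~\ref{LMdual} and Theorem~\ref{THgap}, some $k$-element set
$Z\subseteq E$ satisfies
\[
f(X)+f(Y)\le h_1(Z)+h_2(Z)+k(\bar\eps+12\delta),
\]
with $5$ in place of $12$ in the equi-cardinal case. This is (\ref{main}) for
$J=Z\cap Y_0$. It remains to prove Theorem~\ref{THgap}.

\subsection{Bounds for simultaneous swaps}
\label{SCbounds}

In this subsection, $h:2^E\to\RR\cup\{-\infty\}$ satisfies (\ref{exc}) with
error $\delta$ for all pairs whose symmetric difference has at most $2k$
elements, and $B\in\dom h$ has $k$ elements. We write
\[
h(B,u,v)=h(B-u+v)-h(B)\qquad(u\in B,\ v\in E\setminus B).
\]
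For any $Z\subseteq E$, $u\in Z$, and $v\notin Z$, no swap is available for
$(Z+v,Z-u,v)$, and hence
\begin{equation}\label{subm}
h(Z+v)+h(Z-u)\le h(Z)+h(Z-u+v)+\delta.
\end{equation}

The next two lemmas are approximate counterparts of the upper-bound lemma and
the unique-max lemma for valuated matroids \cite{Mvmi}. In the equi-cardinal
case, the first is the local search argument of \cite{ALOVV}.

\begin{lemma}\label{LMupper}
Let $\rho\ge0$, and suppose $h(B,u,v)\le\rho$ for all $u\in B$ and
$v\in E\setminus B$. Then $h(Z)\le h(B)+k(\rho+3\delta)$ for every $k$-element
set $Z$. If $h$ is equi-cardinal, $3\delta$ can be replaced by $\delta$.
\end{lemma}
\begin{proof}
We may assume $h(B)=0$. By (\ref{subm}) we have $h(B-u)+h(B+v)\le\rho+\delta$
for all $u,v$. Adding a multiple of $|Z|-k$ to $h(Z)$ changes neither the
assumptions nor the conclusion. We may therefore assume that all the values
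$h(B-u)$ and $h(B+v)$ are at most $(\rho+\delta)/2$.

Put $c=(\rho+3\delta)/2$. We show $h(Z)\le c\,|Z\sd B|$ for all $Z\in\dom h$
with $|Z\sd B|\le2k$, by induction on $|Z\sd B|$. If $Z\ne B$, apply
(\ref{exc}) to $(Z,B)$ or $(B,Z)$ and an element of $Z\sd B$. This gives
$Z',B'\in\dom h$ and $s\in\{1,2\}$ such that
\[
h(Z)\le h(Z')+h(B')+\delta,\qquad |B'\sd B|=s,\qquad |Z'\sd B|=|Z\sd B|-s.
\]
For both values of $s$ we have $h(B')+\delta\le cs$, which completes the
induction. If $h$ is equi-cardinal, then always $s=2$, and we can take
$c=(\rho+\delta)/2$.
\end{proof}

For $\gamma>0$, call a square matrix $(a_{st})$ over $\RR\cup\{-\infty\}$
\emph{$\gamma$-dominant} if there are real numbers $\xi_s$ and $\zeta_t$ with
\[
a_{ss}=\xi_s+\zeta_s,\qquad a_{st}\le\xi_s+\zeta_t-\gamma\quad(s\ne t).
\]
This property is preserved by transposition and by adding constants to rows
and columns.

\begin{lemma}\label{LMlower}
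Let $\eta=2\delta$, or let $h$ be equi-cardinal and $\eta=\delta$. Let
$u_1,\dots,u_\ell\in B$ and $v_1,\dots,v_\ell\in E\setminus B$ be distinct,
where $\ell\ge1$, and suppose that the matrix $a_{st}=h(B,u_s,v_t)$ is
$\gamma$-dominant for some $\gamma>\eta$. Then
\[
h\big((B\setminus\{u_1,\dots,u_\ell\})\cup\{v_1,\dots,v_\ell\}\big)
\ge h(B)+\sum_{s=1}^{\ell}a_{ss}-(\ell-1)\eta .
\]
\end{lemma}
\begin{proof}
After adding an affine function to $h$, we may assume $h(B)=0$, $a_{ss}=0$,
and $a_{st}<-\eta$ for $s\ne t$. Put $\alpha_s=h(B-u_s)$ and
$\beta_s=h(B+v_s)$. We can number the pairs $(u_s,v_s)$ so that
\begin{equation}\label{alphabeta}
\alpha_1+\beta_1\le\delta,\qquad
\alpha_s+\beta_t<-\delta\quad\text{for }(s,t)\ne(1,1).
\end{equation}
This is trivial if $h$ is equi-cardinal. Otherwise $\eta=2\delta$, and
(\ref{subm}) gives $\alpha_s+\beta_s\le\delta$ and $\alpha_s+\beta_t<-\delta$
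for $s\ne t$. Hence $(\alpha_s+\beta_s)+(\alpha_t+\beta_t)<-2\delta$ for
$s\ne t$. Thus at most one index $s$ has $\alpha_s+\beta_s\ge-\delta$, and we
place it first.

Let $B_t=(B\setminus\{u_1,\dots,u_t\})\cup\{v_1,\dots,v_t\}$. Since
$h(B_1)=0$, it suffices to prove $h(B_t)\ge h(B_{t-1})-\eta$ for $t\ge2$.
Suppose that $t$ is the first index for which this fails. Then $Z=B_{t-1}$
belongs to $\dom h$, and
\begin{equation}\label{fail}
h(B_t)-h(Z)<-\eta.
\end{equation}
Put
\[
c_0=h(Z+v_t)-h(Z),\qquad c_s=h(Z+v_t-v_s)-h(Z)\quad(1\le s\le t),
\]
so that $c_t=0$. We apply (\ref{exc}) to the $k$-element sets $B-u_s+v_s$ and
$Z+v_t-v_s$ and the element $v_s$. The candidates for a swap are the elements
$v_r$ with $r\le t$ and $r\ne s$, together with $u_t$ when $s=t$. The swap
with $u_t$ would require $h(Z)\le h(B_t)+\delta$, contrary to (\ref{fail}).
Therefore
\begin{equation}\label{circuit}
c_s\le\delta+\max\Big[\alpha_s+c_0,\
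\max_{1\le r\le t,\ r\ne s}\{a_{sr}+c_r\}\Big]\qquad(1\le s\le t).
\end{equation}
Let $c_{s^*}$ be the largest of $c_1,\dots,c_t$. Since $\delta+a_{s^*r}<0$ for
$r\ne s^*$, we obtain
\begin{equation}\label{cmax}
0\le c_{s^*}\le\delta+\alpha_{s^*}+c_0.
\end{equation}
If $h$ is equi-cardinal, this is already a contradiction, as $c_0=-\infty$.

Now let $\eta=2\delta$. We claim that there is an index $s$ such that
\begin{equation}\label{claim1}
\alpha_s+c_0\ge-\delta,\qquad\text{and}\quad\alpha_s+c_0>0\ \text{ if }s=1.
\end{equation}
If $\alpha_t+c_0\ge-\delta$, take $s=t$. Otherwise (\ref{circuit}) for $s=t$
gives an index $r\ne t$ with $c_r\ge-\delta-a_{tr}>\delta$, and then $s=s^*$
works by (\ref{cmax}).

We repeat this argument with
\[
c'_0=h(Z-u_t)-h(Z),\qquad c'_s=h(Z-u_t+u_s)-h(Z)\quad(1\le s\le t),
\]
applying (\ref{exc}) to $Z-u_t+u_s$ and $B-u_s+v_s$ and the element $u_s$. The
candidates for a swap are now the elements $u_r$ with $r\le t$ and $r\ne s$,
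together with $v_t$ when $s=t$, and the last is again excluded by
(\ref{fail}). Thus (\ref{circuit}) holds with $c'$, $\beta_s$, $a_{rs}$ in
place of $c$, $\alpha_s$, $a_{sr}$. Consequently there is an index $s'$ such
that
\begin{equation}\label{claim2}
\beta_{s'}+c'_0\ge-\delta,\qquad\text{and}\quad
\beta_{s'}+c'_0>0\ \text{ if }s'=1.
\end{equation}

By (\ref{subm}) and (\ref{fail}) we have $c_0+c'_0<-\delta$. Adding
(\ref{claim1}) and (\ref{claim2}) therefore gives
$\alpha_s+\beta_{s'}>-\delta$, and even $\alpha_1+\beta_1>\delta$ if $s=s'=1$.
This contradicts (\ref{alphabeta}).
\end{proof}

\subsection{Dominant cycles}
\label{SCcycle}

Consider a finite bipartite directed graph having all arcs in both directions
between its two vertex classes, with weights $w(x,y)\in\RR\cup\{-\infty\}$.
The \emph{mean} of a directed cycle is its weight divided by its number of
arcs. We use the standard fact that, if no cycle has mean greater than
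$\rho\in\RR$, then there is a real potential $p$ with
\begin{equation}\label{potential}
w(x,y)\le\rho+p_y-p_x\qquad\text{for all arcs }(x,y).
\end{equation}

The arcs of a simple directed cycle split into two matchings, one in each
direction. We call the cycle \emph{$\gamma$-dominant} if, for each of these
matchings $\{(x_s,y_s)\mid1\le s\le\ell\}$, the matrix $(w(x_s,y_t))$ is
$\gamma$-dominant.

In exact intersection theory one controls the chords of an improving cycle by
choosing the cycle with the fewest arcs. For determinants, Brown, Laddha,
Pittu, Singh, and Tetali \cite{BLPST} obtained quantitative control by taking
a shortest cycle whose weight exceeds a threshold of order $\ell\log\ell$,
where $2\ell$ is its length. We need a threshold linear in $\ell$. This is
achieved by minimizing only over cycles in which all arcs but one satisfy
(\ref{potential}) with equality.

\begin{lemma}\label{LMcycle}
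Suppose that the maximum cycle mean $\rho$ is finite. For every $\gamma>0$
there is a $\gamma$-dominant cycle, of some length $2\ell$, with weight at
least $2\ell\rho-(\ell+2)\gamma$.
\end{lemma}
\begin{proof}
Take $p$ as in (\ref{potential}) and put $c(x,y)=\rho+p_y-p_x-w(x,y)\ge0$.
Consider the simple paths $(x_1,\dots,x_{2\ell})$ with $\ell\ge1$ such that
\[
c(x_a,x_{a+1})=0\quad(1\le a<2\ell),\qquad
c(x_{2\ell},x_1)\le(\ell+2)\gamma .
\]
Such a path exists, since $c$ vanishes along a cycle of maximum mean. Choose
one with $\ell$ minimum, and close it by the arc $(x_{2\ell},x_1)$. The
resulting cycle has weight
$2\ell\rho-c(x_{2\ell},x_1)\ge2\ell\rho-(\ell+2)\gamma$.

For indices $a,b$ of different parity put
\[
c'(a,b)=c(x_a,x_b)-\frac{a-b+1}{2}\,\gamma .
\]
There are four cases.
\begin{itemize}
\item If $b=a+1$, then $c'(a,b)=0$.
\item If $b\ge a+3$, then $c'(a,b)\ge\gamma$, because $c\ge0$.
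\item If $b<a$ and $(a,b)\ne(2\ell,1)$, then $c'(a,b)>2\gamma$. Otherwise the
path $(x_b,\dots,x_a)$, which has $a-b+1$ vertices, would contradict the
minimality of $\ell$.
\item The value $\kappa=c'(2\ell,1)$ is finite and at most $2\gamma$.
\end{itemize}
Subtract $\kappa/2$ from all entries with $a=2\ell$, and also from all entries
with $b=1$. This affects only the last two cases. The resulting entries are
$0$ on the arcs of the cycle and at least $\gamma$ on all other arcs between
its vertices. They differ from $-w(x_a,x_b)$ by the sum of a function of $a$
and a function of $b$. Hence the cycle is $\gamma$-dominant.
\end{proof}

\subsection{Estimation of the duality gap}
\label{SCgap}

We now prove Theorem~\ref{THgap}. Put $\eta=\delta$ if both functions are
equi-cardinal, and $\eta=2\delta$ otherwise. Let $B$ maximize $h_1+h_2$ among
the $k$-element sets. On the vertex classes $B$ and $E\setminus B$ define
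\[
w(u,v)=h_1(B,u,v),\qquad w(v,u)=h_2(B,u,v)\qquad(u\in B,\ v\in E\setminus B).
\]

\begin{lemma}\label{LMmean}
Every directed cycle has mean at most $3\eta/2$.
\end{lemma}
\begin{proof}
We may assume that the maximum cycle mean $\rho$ is finite. For $\gamma>\eta$,
take the cycle of Lemma~\ref{LMcycle}, and let $Q$ be its vertex set. Then
$|B\sd Q|=k$. Apply Lemma~\ref{LMlower} to $h_1$ with the arcs of the cycle
leaving $B$, and to $h_2$ with those entering $B$. By the optimality of $B$,
\begin{align*}
0&\ge(h_1+h_2)(B\sd Q)-(h_1+h_2)(B)\\
&\ge2\ell\rho-(\ell+2)\gamma-2(\ell-1)\eta\ \ge\ \ell(2\rho-3\gamma).
\end{align*}
Thus $\rho\le3\gamma/2$ for every $\gamma>\eta$.
\end{proof}

By Lemma~\ref{LMmean} there is a vector $p\in\RR^E$ satisfying
(\ref{potential}) with $\rho=3\eta/2$. This says that both $h_1(Z)-p(Z)$ and
$h_2(Z)+p(Z)$ satisfy the assumption of Lemma~\ref{LMupper} at $B$. In the
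general case $\rho=3\delta$, and we obtain
\[
g_1(p)+g_2(-p)\le h_1(B)+h_2(B)+2k(\rho+3\delta)=h_1(B)+h_2(B)+12k\delta .
\]
In the equi-cardinal case $\rho=3\delta/2$, and the error term is
$2k(\rho+\delta)=5k\delta$. This proves Theorem~\ref{THgap}, and with it
Theorem~\ref{THmain}.

\section{The proofs of Theorems~\ref{THlower} and \ref{THnocard}}
\label{SCexamples}

In Sections~\ref{SClower1} and \ref{SClower2} the ground set is partitioned
into three classes $I$, $A$, and $Y$, and we put $X=I\cup A$. The \emph{type}
of a set $Z$ is $(s,t)=(|Z\cap I|,|Z\cap A|)$.

\subsection{The contribution of distant pairs}
\label{SClower1}

For Theorem~\ref{THlower}\,(1), let $|I|=k$, $|A|=m$, and $|Y|=k+m$. Define
$f(Z)=st/m$ if $Z$ has $k+m$ elements and type $(s,t)$, and $f(Z)=-\infty$ if
$|Z|\ne k+m$. Then $\Delta(X,Y;I,J)$ equals $k$ if $|J|=k$, and $+\infty$
otherwise. It suffices to show that (\ref{exc}) holds for $Z,Z'\in\dom f$ and
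$i\in Z\setminus Z'$ with error $\min\{1,|Z\sd Z'|/m\}$.

Let $(s,t)$ and $(s',t')$ be the types of $Z$ and $Z'$. If $Z'\setminus Z$
meets the class of $i$, a swap within this class has no loss. Otherwise $Z$
has more elements than $Z'$ in this class, and we choose $j\in Z'\setminus Z$
from a class in which $Z'$ has more elements than $Z$. If $i$ or $j$ belongs
to $Y$, the loss is at most $\max\{|s-s'|,|t-t'|\}/m$, which is within the
bound. If $i\in I$ and $j\in A$, the loss is $(2-(s-s')-(t'-t))/m\le0$. The
case $i\in A$, $j\in I$ is symmetric.

\subsection{The factor 3/2}
\label{SClower2}

For Theorem~\ref{THlower}\,(2) we first treat $k=2$. Let $I=\{1,2\}$,
$A=\{3,4\}$, and $Y=\{5,6,7,8\}$. On the two-element subsets of $Y$ define
\[
c(56)=c(78)=0,\qquad c(57)=c(68)=1,\qquad c(58)=c(67)=2.
\]
Complementary pairs have the same value, and pairs sharing exactly one element
have different values. For a four-element set $Z$ of type $(s,t)$ put
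\[
f(Z)=st+4s(2-s)+4t(2-t)-\pi(Z),\qquad
\pi(Z)=\begin{cases}
c(Z\cap Y)&\text{if }(s,t)=(0,2),\\
2-c(Z\cap Y)&\text{if }(s,t)=(2,0),\\
0&\text{otherwise},
\end{cases}
\]
and let $f=-\infty$ on all other sets. Call the types $(0,2)$ and $(2,0)$
\emph{penalized}. We have $f(X)+f(Y)=4$, whereas
$f(A\cup J)+f((Y\setminus J)\cup I)=-2$ for every two-element
$J\subseteq Y$. Hence $\Delta(X,Y;I,J)\ge6$ for all $J$.

\begin{lemma}\label{LMexample}
The function $f$ satisfies \EXC{2}.
\end{lemma}
\begin{proof}
For a three-element set $P$ and a five-element set $Q$, put
\[
\tau(e)=f(P+e)+f(Q-e)\qquad(e\in Q\setminus P).
\]
It suffices to show that the two largest of these values, counted with
multiplicity, differ by at most $2$. Indeed, (\ref{exc}) for $(Z,Z',i)$ then
follows on taking $P=Z-i$ and $Q=Z'+i$.

Let $P$ have type $(s,t)$ and $Q$ type $(s+a,t+b)$. Since $f$ is invariant
under simultaneously interchanging $I$ with $A$ and $6$ with $8$, we may assume
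$a\ge b$. The set $Q\setminus P$ has at least $2-a-b$ elements in $Y$. Put
$\pi_e=\pi(P+e)+\pi(Q-e)\in[0,4]$. After subtracting a constant independent of
$e$, we have
\[
\tau(e)=\begin{cases}
8(a-1)-b-\pi_e&(e\in I),\\
8(b-1)-a-\pi_e&(e\in A),\\
-\pi_e&(e\in Y).
\end{cases}
\]
Below, only elements of $Q\setminus P$ are considered.

\begin{itemize}
\item Case $a=2$. The two elements of $I$ have the same value, which is at
least $2$. If $b=2$, the two elements of $A$ also have a common value. All
remaining values are nonpositive. Hence the maximum is attained twice.

\item Case $a=b=1$. There are exactly one element $e\in I$ and one element
$e'\in A$, with values $-1-\pi_e$ and $-1-\pi_{e'}$, and $\tau=0$ on $Y$. If
$s=t$, then $\pi_e=\pi_{e'}=0$ and we are done. Otherwise $K=P\cap Y$ and
$K'=Q\cap Y$ are pairs, and $\pi_e,\pi_{e'}$ are, in some order, either
$c(K),c(K')$ or $2-c(K),2-c(K')$. If $K=K'$, there are only two values and
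they are equal. If $K\cap K'=\emptyset$, the maximum $0$ is attained twice. If
$|K\cap K'|=1$, then $\pi_e\ne\pi_{e'}$, so one of $\tau(e),\tau(e')$ is at
least $-2$.

\item Case $a=1$, $b\le0$. The values on $A$ are at most $-9$. There are one
element $e_0\in I$ and at least $1-b$ elements of $Y$. For each of these
elements $e$, the sets $P+e$ and $Q-e$ meet $I$ in numbers of different
parity, so at most one of them has a penalized type. Thus
$-b-2\le\tau(e_0)\le-b$. On $Y$, the numbers $\pi_e$ are either all zero or
distinct members of $\{0,1,2\}$, so the largest value of $\tau$ there lies in
$[-b-2,0]$. The two largest values therefore lie in $[-b-2,-b]$.

\item Case $a,b\le0$. The values on $I\cup A$ are at most $-6$, and there are
at least two elements of $Y$. Their values lie in $[-2,0]$ unless the types of
$P$ and $Q$ are both penalized. In that event $a=b=0$, $P\cap Y=\{y\}$ for
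some $y$, and $|Q\cap Y|=3$. If $y\notin Q$, the values on $Y$ are $0,-2,-4$.
If $y\in Q$, there are two values on $Y$ and they are equal. \qedhere
\end{itemize}
\end{proof}

Thus $f/2$ satisfies \EXC{1}, and every exchange of $I$ loses at least $3$.
For general $k$, take the direct sum of $\lfloor k/2\rfloor$ copies of $f/2$
on disjoint ground sets. If $k$ is odd, add one copy of the function of
Section~\ref{SClower1} with $k=m=1$. Let $X$, $Y$, and $I$ be the unions of
the corresponding sets. The sum is equi-cardinal, and it satisfies \EXC{1}
because an element can be exchanged within its own summand. The losses of the
summands add up, so $\Delta(X,Y;I,J)\ge\lfloor3k/2\rfloor$ for all $J$. This
completes the proof of Theorem~\ref{THlower}.

\subsection{Exchange without the cardinality condition}
\label{SCnocard}

For Theorem~\ref{THnocard}, let $N=\{1,\dots,n\}$ carry the weights $w_1=2$
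and $w_2=\dots=w_n=1$, and put $f(Z)=-w(Z)^2/2$. With $D=w(X)-w(Y)$ and
$t=w(I)-w(J)$, we have
\[
\Delta(X,Y;I,J)=t(t-D).
\]
If $w(I)\ge w(Y\setminus X)$, the choice $J=Y\setminus X$ gives $0\le t\le D$,
and the loss is nonpositive. Otherwise, start from $J=\emptyset$ and add the
elements of $Y\setminus X$ one at a time. Then $t$ passes from a nonnegative
to a negative integer in steps of $1$ or $2$. It therefore takes the value $0$
or both of the values $\pm1$, and one of these choices has loss at most $1$.

On the other hand, let $X=I=\{1\}$ and $Y=\{2,\dots,n\}$, so that $D=3-n$. If
$|J|\le1$, then $t=1$ or $t=2$, with loss $n-2$ or $2(n-1)$, respectively.
Hence \EXC{\eps} fails for $\eps<n-2$, which proves Theorem~\ref{THnocard}.

\end{document}
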